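# Dual-Objective Reinforcement Learning under Stochastic Dynamics: Exact Bellman Decompositions of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamilton-Jacobi (HJ) formulations of reinforcement learning (RL) score a trajectory by its best reward and worst penalty. For deterministic dynamics, Sharpless et al. decomposed the **Reach-Always-Avoid** (RAA) and **Reach-Reach** (RR) values into simpler values, leaving stochastic dynamics open. We give an exact decomposition of the expected score in every finite Markov decision process (MDP). It covers every monotone ω-regular task and reduces to their identities when there is no noise. We then determine the smallest possible size of such a solution. With $K$ reward levels, exactness takes $\Theta(K^d)$ value functions, and $\varepsilon$-optimal control takes $\Theta(\varepsilon^{-\alpha})$ memory states, for explicit invariants $d$ and $\alpha\in\{d-\frac12,d\}$ of the task. In particular, RAA needs $\Theta(\varepsilon^{-2})$ memory states, RR needs $\Theta(\varepsilon^{-3/2})$, and a single reach task needs $\Theta(\varepsilon^{-1/2})$. The constants do not depend on the MDP.

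## 1 Introduction

The Bellman equations of HJ reachability propagate extreme values instead of sums, so their solutions directly measure whether a goal is reached or a hazard avoided (Fisac et al., 2019; Hsu et al., 2021). Sharpless et al. (2026a) showed that these equations can be composed. Their Theorem 1 solves RAA with one avoid and one reach-avoid problem. Their Theorem 2 solves RR with three reach problems. Their Theorem 3 shows that two running extrema are all the history a policy needs.

These theorems assume deterministic dynamics, and inserting expectations into the identities makes them false. Suppose the first reward is $\frac12$ at the initial state and zero afterwards, and the second reward reaches $1$ with probability $\frac12$ and otherwise stays zero. The expected RR score is $\frac14$, while the composed reward at the initial state is $\min\{\frac12,\frac12\}=\frac12$.

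In this work we find what replaces these theorems under noise, and how large the replacement has to be.

**The contributions are as follows.**

1. We decompose the optimal expected score exactly, for RAA, RR and every other monotone ω-regular task (Theorem 1).
2. We prove that this decomposition uses the optimal order of value functions and of policy memory (Theorem 2).
3. We determine, up to constant factors, the memory needed for $\varepsilon$-optimal control of every such task (Theorem 3). This is our main technical result.
4. We give a rounding algorithm that attains this bound (Section 7). For reach, reach-avoid and RR, it saves a factor of order $\varepsilon^{-1/2}$ over storing the running extrema on an $\varepsilon$-grid.

## 2 Related Works

**HJ value decomposition.** The closest work is Sharpless et al. (2026a). It has been extended to composite temporal logic tasks (Sharpless et al., 2026b), to their optimal policies (So et al., 2026), and to adversarial disturbances in continuous time (Hirsch et al., 2026a,b). Those decompositions concern deterministic or worst-case dynamics, and their size depends on the task alone. Theorem 2 shows that this is impossible for the expected RAA or RR score.

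**Non-cumulative objectives.** It is known that an expected maximum or minimum can be optimized by adding the running extremum to the state (Veviurko et al., 2024; Nägele et al., 2024). We claim no novelty for that principle. Our question is how much of this information is necessary.

**Temporal logic in MDPs.** The scores we use are the robustness values of Fainekos and Pappas (2009). Maximizing a satisfaction probability classically reduces to reaching an almost-surely winning region (Courcoubetis and Yannakakis, 1995), and Almagor and Kupferman (2016) optimize expected multi-valued satisfaction using automata for the possible values. Theorem 1 adapts these ideas to real-valued signals.

**Approximation and elicitation.** A Lipschitz convex function on an interval is approximated within $\varepsilon$ by $O(\varepsilon^{-1/2})$ tangents (see Rote, 1992). This is the origin of our half-integer exponents. The difficulty here is that the convex function changes with the state, so the errors could accumulate over an unbounded horizon. Our rounding step is the index update of Fenwick (1994). Our lower bounds embed the standard scoring rules for means and medians (see Gneiting and Raftery, 2007).

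## 3 Problem Definition

Let $\langle\mathcal S,\mathcal A,P\rangle$ be a finite MDP whose available actions may depend on the state. Signals $r_1,\dots,r_\ell$ assign a number in $[0,1]$ to each transition $\tau=(s,a,s')$. Signals that depend only on $s$ are a special case. Policies may be randomized and may use the whole history.

For state signals, with $q$ a safety margin, the two problems of interest are

$$
\text{(RAA)}\quad \max_\pi\ \mathbb E^\pi\min\Big\{\max_t r(s_t),\ \min_t q(s_t)\Big\},
$$

$$
\text{(RR)}\quad \max_\pi\ \mathbb E^\pi\min\Big\{\max_t r_1(s_t),\ \max_t r_2(s_t)\Big\}.
$$

We treat both within a larger class. The *level-$c$ letter* of a transition is $\lambda_c(\tau)=(\mathbf 1[r_i(\tau)\ge c])_{i\le\ell}$. The *level-$c$ word* $w^c$ of a trajectory is its sequence of level-$c$ letters. A **task** is an ω-regular language $L$ over $\{0,1\}^\ell$ that is closed under changing zeros to ones. Its score and value are

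$$
\rho_L=\max\big(\{0\}\cup\{c\in(0,1]:w^c\in L\}\big),\qquad V_L^*(s)=\sup_\pi\mathbb E_s^\pi\rho_L .
$$

Every linear temporal logic formula in negation normal form gives a task, once negated predicates are treated as separate signals, and $\rho_L$ is its usual robustness. We write $\top$ for the set of all infinite words and assume $L\notin\{\top,\varnothing\}$. The *levels* $0=c_0<\dots<c_K=1$ are chosen to include all signal values.

A policy has **memory $N$** if it keeps a label in $\{1,\dots,N\}$, initializes it from $s_0$, selects actions from the current state and label, and updates the label from the old label and the last transition. All three rules may be randomized and tailored to the MDP.

Let $N_L(\varepsilon)$ be the least $N$ such that every finite MDP has a policy of memory $N$ that is $\varepsilon$-optimal from every initial state. Constants in asymptotic notation depend only on $L$.

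## 4 Reachability and Avoidability with Probability One

The **almost-sure value** of a task $M$ is

$$
U_M(s)=\max\{c:\ \text{some policy ensures }\rho_M\ge c\text{ almost surely from }s\}.
$$

Write $U_{\rm R}[r]$, $U_{\rm A}$ and $U_{\rm RA}[r,q]$ for the almost-sure values of the scores $\max_t r(s_t)$, $\min_t q(s_t)$ and $\max_t\min\{r(s_t),\min_{t'\le t}q(s_{t'})\}$. Put $U_{{\rm R}i}=U_{\rm R}[r_i]$. The deterministic identities remain true for these values.

**Proposition 1.** *For state signals in any finite MDP,*

$$
U_{\rm RAA}=U_{\rm RA}\big[\min\{r,U_{\rm A}\},\,q\big],\qquad
U_{\rm RR}=U_{\rm R}\big[\max\{\min\{r_1,U_{\rm R2}\},\min\{r_2,U_{\rm R1}\}\}\big].
$$

These values form the first layer of our decomposition. The second layer decides which risks are worth taking, and this depends on the history.

## 5 Augmenting States with Historical Information

### 5.1 Profiles

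The *residual* of $L$ after a finite word $u$ is $u^{-1}L=\{w:uw\in L\}$. There are finitely many residuals, and each is a task. If $u\ge v$ componentwise, then $u^{-1}L\supseteq v^{-1}L$.

A **profile** is a tuple of residuals $p=(p_1\supseteq\dots\supseteq p_K)$. The entry $p_j$ describes what remains to be done to score at least $c_j$. A profile scores the remaining trajectory, and is updated, by

$$
\rho_p=\max\big(\{0\}\cup\{c_j:w^{c_j}\in p_j\}\big),\qquad (p\cdot\tau)_j=\lambda_{c_j}(\tau)^{-1}p_j .
$$

Then $p\cdot\tau$ is a profile, and $\rho_p(\tau_0\tau_1\cdots)=\rho_{p\cdot\tau_0}(\tau_1\tau_2\cdots)$.

The initial profile is $p^{\rm in}=(L,\dots,L)$. Profiles obtained from it by updates are *realizable*. A profile is *decided* if all its entries are $\top$ or $\varnothing$. In that case the score no longer depends on the trajectory.

### 5.2 Two invariants of a task

A **chain** of length $e\ge0$ is a sequence $u_0\ge\dots\ge u_e$ of equally long finite words whose residuals $M_j=u_j^{-1}L$ satisfy $M_0\supsetneq\dots\supsetneq M_e$, with at least one $M_j\notin\{\top,\varnothing\}$. Define

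$$
d=\max_{\text{chains}} e,\qquad \alpha=\max_{\text{chains}}\Big(e-\tfrac12\,\mathbf 1[M_0=\top]\Big).
$$

For RAA, a longest chain has residuals ${\rm A}\supsetneq{\rm RAA}\supsetneq\varnothing$, so $d=\alpha=2$. For RR, the longest chains have residuals $\top\supsetneq{\rm R}i\supsetneq{\rm RR}$, so $d=2$ and $\alpha=\frac32$.

## 6 Optimal Policies by Value Decomposition

All proofs are in the appendix.

### 6.1 Decomposition into almost-sure and stopping problems

Let $V(s,p)=\sup_\pi\mathbb E_s^\pi\rho_p$, so that $V_L^*(s)=V(s,p^{\rm in})$. Define the composed reward

$$
g(s,p)=\max_{1\le j\le K}\min\{c_j,\,U_{p_j}(s)\}.
$$

**Theorem 1.** *For every task and every finite MDP, $V$ is the least nonnegative solution of*

$$
V(s,p)=\max\Big\{g(s,p),\ \max_a\sum_{s'}P(s'|s,a)\,V\big(s',p\cdot(s,a,s')\big)\Big\}.\tag{1}
$$

*There are $O(K^d)$ undecided realizable profiles, and a deterministic policy of memory $O(K^d)$ is optimal from every state. If the dynamics are deterministic, then $V=g$.*

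**Corollary 1.** *For state signals, $V^*_{\rm RAA}(s)=V_{\rm RAA}(s,0,1)$ and $V^*_{\rm RR}(s)=V_{\rm RR}(s,0,0)$, where the right-hand sides are the least nonnegative solutions of*

$$
V_{\rm RAA}(s,y,z)=\max\Big\{g_{\rm RAA},\ \max_a\mathbb E\,V_{\rm RAA}\big(s',\max\{y,r(s)\},\min\{z,q(s)\}\big)\Big\},
$$

$$
V_{\rm RR}(s,y,z)=\max\Big\{g_{\rm RR},\ \max_a\mathbb E\,V_{\rm RR}\big(s',\max\{y,r_1(s)\},\max\{z,r_2(s)\}\big)\Big\}.
$$

*Here $y,z$ range over the levels, $s'\sim P(\cdot|s,a)$, and*

$$
g_{\rm RAA}=\min\big\{z,\max\{\min\{y,U_{\rm A}(s)\},\,U_{\rm RAA}(s)\}\big\},
$$

$$
g_{\rm RR}=\max\big\{\min\{y,z\},\ \min\{y,U_{\rm R2}(s)\},\ \min\{z,U_{\rm R1}(s)\},\ U_{\rm RR}(s)\big\}.
$$

Since $y$ and $z$ move monotonically, these systems can be solved one pair $(y,z)$ at a time, each as a stopping problem on $\mathcal S$. For deterministic dynamics, $V^*_{\rm RAA}=U_{\rm RAA}$ and $V^*_{\rm RR}=U_{\rm RR}$. Proposition 1 then gives the identities in Theorems 1 and 2 of Sharpless et al. (2026a).

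### 6.2 Optimality of the decomposition

Fix the levels. An **exact decomposition with $N$ values** is a family of locally Lipschitz maps $\Phi_v:\mathbb R^N\to\mathbb R^N$, one for each signal vector $v$, with the following property. Every MDP with these levels has a function $\mathbf V:\mathcal S\to\mathbb R^N$ whose first coordinate is $V_L^*$ and which satisfies

$$
\mathbf V(s)=\Phi_v(\mathbf V(s'))
$$

whenever the only transition from $s$ leads to $s'\neq s$ and has signal vector $v$.

This definition constrains the Bellman update only on deterministic steps. It therefore allows any placement of expectations among the minima and maxima.

**Theorem 2.** *Let $m\ge1$, $K=(2d+1)m$ and $c_j=j/K$. Every exact decomposition has at least $m^d$ values. Moreover, in some MDP with these levels, every policy that is optimal from all states has memory at least $m^d$.*

Thus both bounds in Theorem 1 have the optimal order. A task has exact decompositions of size independent of $K$ if and only if $d=0$.

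### 6.3 The smallest near-optimal augmentation

Rounding the signals and applying Theorem 1 gives $N_L(\varepsilon)=O(\varepsilon^{-d})$. Despite Theorem 2, this is not always the right order.

**Theorem 3.** *For every task,*

$$
N_L(\varepsilon)=\Theta(\varepsilon^{-\alpha})\qquad\text{as }\varepsilon\to0 .
$$

*The upper bound is attained by deterministic policies, and the lower bound holds for randomized ones.*

## 7 Solving the Task with Compressed Memory

### 7.1 The secured level

Let $H\ge2$ be a power of two and let $K=H^2$. Round all signals down to multiples of $1/K$, and take $c_j=j/K$. We use the scaled score $J_p=K\rho_p\in\{0,\dots,K\}$ and value $W=KV$.

Let $\pi(s,p)$ be the optimal policy constructed in Appendix A. It follows a stationary rule for (1) until that rule stops, and then *commits* to an almost-sure policy.

The **secured level** $b(p)$ is the number of entries of $p$ equal to $\top$. Thus $J_p\ge b(p)$ on every trajectory. Write $p\vee u$ for $p$ with its first $u$ entries replaced by $\top$. Then

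$$
J_{p\vee u}=\max\{u,J_p\},\qquad (p\vee u)\cdot\tau=(p\cdot\tau)\vee u .
$$

It follows that $W(s,p\vee u)$ is convex in $u$. The role of its slope is played by

$$
\sigma(s,p)=\Pr\nolimits_s^{\pi(s,p)}\big[J_p=b(p)\big],
$$

the probability that the secured level is the final score.

### 7.2 Algorithm

Consider a pair $(s,p)$ with $p$ undecided and $b=b(p)$ not a multiple of $H$. Let $\delta=\delta(b)$ be the largest power of two dividing $b$, and put

$$
b^+=b+\delta,\qquad p^+=p\vee b^+,\qquad \sigma=\sigma(s,p),\qquad\sigma^+=\sigma(s,p^+).
$$

When $\sigma^+>1/K$, we make three more definitions.

- The *band* of the pair is the integer $k\ge0$ with $2^{-k-1}<\sigma^+\le2^{-k}$. Set $\Delta_k=\lceil2^{-k/2}K\rceil$, and note that $\Delta_k\ge H$.
- The pair is *flat* if $u=b^++3\Delta_k$ satisfies $u\le K$ and $\sigma(s,p\vee u)\le2^{-k}$.
- The *weight* $\kappa$ is $2^{k/4}$ if the pair is flat, and $1$ otherwise.

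Such a pair is **roundable** if

$$
\sigma^+\le\frac1K\qquad\text{or}\qquad\sigma^+-\sigma\le\frac{\kappa\,2^{-k}}{\sqrt{\delta H}} .\tag{2}
$$

No other pair is roundable.

**The policy $\hat\pi$.** Start with the working profile $p=p^{\rm in}$. At each state $s$:

1. While $(s,p)$ is roundable, replace $p$ by $p^+$.
2. Apply the stationary rule at $(s,p)$. If it stops, commit for the rest of the trajectory.
3. Otherwise take its action, observe the transition $\tau$, and replace $p$ by $p\cdot\tau$.

Appendix C shows that $\hat\pi$ has memory $O(K^\alpha)$ and loses at most $400/K$.

## 8 Examples

Each task below has a longest chain consisting of one-letter words.

| Task | Residuals of a longest chain | Exact values | $N_L(\varepsilon)$ |
|---|---|---|---|
| Reach | $\top,\ {\rm R}$ | $\Theta(K)$ | $\Theta(\varepsilon^{-1/2})$ |
| Avoid | ${\rm A},\ \varnothing$ | $\Theta(K)$ | $\Theta(\varepsilon^{-1})$ |
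| Reach-avoid | $\top,\ {\rm RA},\ \varnothing$ | $\Theta(K^2)$ | $\Theta(\varepsilon^{-3/2})$ |
| **RR** | $\top,\ {\rm R2},\ {\rm RR}$ | $\Theta(K^2)$ | $\Theta(\varepsilon^{-3/2})$ |
| **RAA** | ${\rm A},\ {\rm RAA},\ \varnothing$ | $\Theta(K^2)$ | $\Theta(\varepsilon^{-2})$ |
| $n$ goals | $0,1,\dots,n$ goals left | $\Theta(K^n)$ | $\Theta(\varepsilon^{-n+1/2})$ |
| $n$ goals, always avoid | $0,1,\dots,n$ goals left, then $\varnothing$ | $\Theta(K^{n+1})$ | $\Theta(\varepsilon^{-n-1})$ |

The lower bounds in this table hold already for state signals (Appendix B). The table shows that RAA needs more memory, in order of magnitude, than its deterministic components avoid and reach-avoid combined. Prefix-independent tasks, such as visiting goals infinitely often, have a single residual and hence $d=\alpha=0$.

## 9 Conclusions

The RAA and RR decompositions extend exactly to stochastic dynamics once a layer of stopping problems is added. The number of these problems, and the memory of a near-optimal policy, are determined by chains of residual tasks.

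Our results concern finite MDPs and undiscounted scores. The compressed policy is built from the full solution of (1), so it saves memory during execution but does not shorten planning. Learning it directly from samples remains open.

## References

- S. Almagor, O. Kupferman. High-quality synthesis against stochastic environments. CSL, 2016.
- K. Chatterjee, M. Jurdziński, T. Henzinger. Quantitative stochastic parity games. SODA, 2004.
- C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 1995.
- G. Fainekos, G. Pappas. Robustness of temporal logic specifications for continuous-time signals. *Theoretical Computer Science*, 2009.
- P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.
- J. Fisac, N. Lugovoy, V. Rubies-Royo, S. Ghosh, C. Tomlin. Bridging Hamilton-Jacobi safety analysis and reinforcement learning. ICRA, 2019.
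- T. Gneiting, A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- D. Hirsch, W. Sharpless, S. Herbert. Exact decomposition of adversarial dual-objective value functions, with applications to optimal drug dosing. arXiv:2607.14023, 2026a.
- D. Hirsch, W. Sharpless, S. Herbert. Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability. arXiv:2608.27654, 2026b.
- K.-C. Hsu, V. Rubies-Royo, C. Tomlin, J. Fisac. Safety and liveness guarantees through reach-avoid reinforcement learning. RSS, 2021.
- M. Nägele, J. Olle, T. Fösel, R. Zen, F. Marquardt. Tackling decision processes with non-cumulative objectives using reinforcement learning. arXiv:2405.13609, 2024.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.
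- W. Sharpless, D. Hirsch, S. Tonkens, N. Shinde, S. Herbert. Dual-objective reinforcement learning with novel Hamilton-Jacobi-Bellman formulations. ICLR, 2026a. arXiv:2506.16016.
- W. Sharpless et al. Bellman value decomposition for task logic in safe optimal control. RSS, 2026b. arXiv:2602.19532.
- O. So, W. Sharpless, S. Herbert, C. Fan. Value functions for temporal logic: optimal policies and safety filters. arXiv:2605.01051, 2026.
- W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3, 1997.
- G. Veviurko, W. Böhmer, M. de Weerdt. To the max: reinventing reward in reinforcement learning. ICML, 2024.

# Appendix

### Standard facts

Besides Lévy's zero-one law, we use the following results.

- **(F1)** The ω-regular languages are closed under Boolean operations and are accepted by deterministic parity automata. Each nonempty one contains an ultimately periodic word (Thomas, 1997).
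- **(F2)** In a finite MDP with a parity objective, one deterministic stationary policy maximizes the winning probability from every state (Chatterjee et al., 2004).
- **(F3)** Suppose that in a finite MDP one may stop and collect a nonnegative state-dependent reward, and that never stopping pays zero. Then the value is the least nonnegative solution of the optimality equation, and a deterministic stationary rule attains it from every state (Puterman, 1994, Chapter 7).

## A Proof of the Decomposition Theorem

*Proof of Proposition 1.* Fix $c>0$, and suppose a policy ensures an RAA score of at least $c$ almost surely. Then almost surely $q\ge c$ always holds and there is a first time with $r\ge c$. After any positive-probability history ending at that time, the policy keeps $q\ge c$ almost surely. So $U_{\rm A}\ge c$ at the state reached, and the composed reach-avoid value is at least $c$. Conversely, reach $\{\min\{r,U_{\rm A}\}\ge c\}$ safely and then switch to an almost-sure avoid policy.

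For RR, consider the first time at which either reward is at least $c$. The other reward reaches $c$ then or later, almost surely, so its almost-sure reach value at the current state is at least $c$. The converse follows again by switching policies. ∎

Fix a deterministic parity automaton for $L$, with all states reachable. Each state $\theta$ accepts a residual $L_\theta$, and every residual arises in this way.

**Lemma 1.** *For each residual $M$, a deterministic policy whose memory is an automaton state ensures $\rho_M\ge U_M(s)$ almost surely from every $s$.*

*Proof.* For each level $c$, apply (F2) to the product of the MDP with the automaton reading level-$c$ letters. For $c>0$, the resulting stationary policy $\pi_c$ wins almost surely from $(s,\theta)$ exactly when $U_{L_\theta}(s)\ge c$.

Start from $\theta_0$ with $L_{\theta_0}=M$. At $(s_t,\theta_t)$, put $c(t)=U_{L_{\theta_t}}(s_t)$, play $\pi_{c(t)}$, and feed the automaton the letter $\lambda_{c(t)}(\tau_t)$. We may assume $c(0)>0$.

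An almost-surely winning policy stays in its winning region, so $c(t)$ is nondecreasing and eventually constant. For each $t$, the event that the level stays constant from time $t$ and the automaton rejects has probability zero, because on this event the policy agrees with $\pi_{c(t)}$ from time $t$. Hence the word fed to the automaton lies in $M$ almost surely. That word is componentwise at most $w^{c(0)}$, so $w^{c(0)}\in M$. ∎

**Lemma 2.** *Start from $(s,p)$ and let $p^t$ be the profile after $t$ transitions. Under every policy, $\rho_p\le\liminf_t g(s_t,p^t)$ almost surely.*

*Proof.* Let $v_j(s,M)$ be the largest probability, from $s$, that $w^{c_j}\in M$. It is attained by (F2). There are finitely many such numbers, so for some $\beta<1$ all those exceeding $\beta$ equal $1$.

The conditional probability of $\{w^{c_j}\in p_j\}$, given the history up to $s_t$, is at most $v_j(s_t,p^t_j)$. By Lévy's law it tends to $1$ almost surely on that event. So on that event, for all large $t$, we have $v_j(s_t,p^t_j)=1$. This gives $U_{p^t_j}(s_t)\ge c_j$ and hence $g(s_t,p^t)\ge c_j$. ∎

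*Proof of Theorem 1.* Let $\tilde V$ be the value of the stopping problem on pairs $(s,p)$ with reward $g$. By (F3), it is the least nonnegative solution of (1). Lemma 2 and Fatou's lemma give, for every policy,

$$
\mathbb E\rho_p\le\liminf_t\mathbb E\,g(s_t,p^t)\le\tilde V(s,p).
$$

For the reverse inequality, fix an optimal stationary stopping rule. We may assume that it stops at decided profiles, since $g$ is constant from then on. Let $\pi(s,p)$ follow this rule. When it stops at $(s',p')$, choose $j$ attaining $g(s',p')$ and commit to the policy of Lemma 1 for $p'_j$.

Write $g(s',p')=c_i$, so that $i\le j$. If $i\ge1$, the remaining trajectory almost surely has $w^{c_i}\in p'_j\subseteq p'_i$. The score is therefore at least the stopping reward. This proves that $V=\tilde V$ and that $\pi(s,p)$ is optimal.

The level words of a history decrease with the level. Hence the distinct entries of an undecided realizable profile are the residuals of a chain, and the profile changes value at most $d$ times. There are $O(K^d)$ such tuples. The optimal policy stores one of them before committing, and an automaton state afterwards.

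Finally, let the dynamics be deterministic. If some trajectory from $s$ has $\rho_p=c_j>0$, following it shows that $U_{p_j}(s)\ge c_j$. Thus $V\le g$, and (1) gives equality. ∎

*Proof of Corollary 1.* Let $y,z$ be the running extrema before the current state.

For RAA, the residual at level $c$ is $\rm A$ if $c\le\min\{y,z\}$, is $\rm RAA$ if $y<c\le z$, and is $\varnothing$ if $c>z$.

For RR, it is $\top$ if $c\le\min\{y,z\}$, is $\rm R2$ if $z<c\le y$, is $\rm R1$ if $y<c\le z$, and is $\rm RR$ otherwise.

Substituting into $g$ gives the stated rewards. A term belonging to an empty range of levels is redundant, because $U_{\rm RAA}\le U_{\rm A}$ and $U_{\rm RR}\le U_{{\rm R}i}\le1$. The update of $(y,z)$ induces the update of the profile, so the two stopping problems have the same value. ∎

## B Proof of the Lower Bounds

Fix a chain of length $e\ge1$ and put $\eta=1/(2e+1)$. Let $\beta_1=2$ if $M_0=\top$, and let $\beta_j=1$ in all other cases. For positive integers $m_1,\dots,m_e$, let

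$$
\mathcal X=\prod_{j=1}^e\{1/m_j,\,2/m_j,\dots,1\}.
$$

**Lemma 3.** *For any numbers $t_x\in[0,\eta/2]$, $x\in\mathcal X$, there is a finite MDP with the following properties. The only state with a choice is a state $h$ with action set $\mathcal X$. For each $\xi\in\mathcal X$, a deterministic path leads from a state $s_\xi$ to $h$, which is then never revisited. From $s_\xi$, the expected score under action $x$ is*

$$
F(\xi)+\frac{t_x}2-\frac{\eta}{4e}\sum_{j=1}^e|x_j-\xi_j|^{\beta_j}.\tag{3}
$$

*The function $F$ and the paths do not depend on $(t_x)$. If every $m_j=m$, all signals are multiples of $\eta/m$.*

*Proof.* **Paths.** Put $y_0=0$, $y_{e+1}=1$, and $y_j=(2j-1+\xi_j)\eta$ for $1\le j\le e$. The path from $s_\xi$ has the common length of the words $u_j$. On its $t$-th transition, signal $i$ is the largest $y_{j+1}$ such that bit $i$ of the $t$-th letter of $u_j$ is $1$, or zero if there is no such $j$.

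For $y_j<c\le y_{j+1}$, the level-$c$ word of this path is $u_j$. So the residual at level $c$ on reaching $h$ is $M_j$.

**Tails.** Given $a\le a'$ and an ultimately periodic word $v$, let $T(a,a',v)$ be a path out of $h$, through new states, that ends in a cycle. Its signals are $a'$ where $v$ has a one and $a$ elsewhere. Its level-$c$ word is all ones for $c\le a$, is $v$ for $a<c\le a'$, and is all zeros for $c>a'$. Write $T(a)$ when $a=a'$.

A residual contains the all-ones word exactly when it is nonempty, and contains the all-zeros word exactly when it is $\top$. This gives the following total scores from $s_\xi$.

- Choose $i$ with $M_i\notin\{\top,\varnothing\}$ and put $\gamma=2i\eta$. Since $y_i\le\gamma<\gamma+\eta\le y_{i+1}$, the tails $T(\gamma)$ and $T(\gamma+\eta)$ score $\gamma$ and $\gamma+\eta$. A *lottery* between them can have any mean in $[\gamma,\gamma+\eta]$, independently of $\xi$.
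- If $\beta_j=1$, then $M_{j-1}\ne\top$. By (F1), choose an ultimately periodic $v_j\in M_{j-1}\setminus M_j$. *Test $j$* is the tail $T((2j-1)\eta,(2j-1+x_j)\eta,v_j)$. It scores $(2j-1+\min\{x_j,\xi_j\})\eta$.
- If $\beta_1=2$, then $M_1\notin\{\top,\varnothing\}$. So $T(0)$ scores $(1+\xi_1)\eta$ and $T(2\eta)$ scores $2\eta$. *Test 1* uses the first with probability $x_1$ and the second otherwise. Its mean is $(2-x_1+x_1\xi_1)\eta$.

**Actions.** Action $x$ draws $j$ uniformly from $\{1,\dots,e\}$. With probability $\frac12$ it runs test $j$. Otherwise it runs a lottery with mean

$$
\gamma+t_x+\eta\,\frac{1-x_j}{2}\quad\text{if }\beta_j=1,\qquad
\gamma+t_x+\eta\Big(x_j-\frac{x_j^2}2\Big)\quad\text{if }\beta_j=2 .
$$

Both means lie in $[\gamma,\gamma+\eta]$. All these draws take place in the single transition out of $h$. Formula (3) now follows from the scalar identities

$$
\min\{x,\xi\}-\frac x2=\frac\xi2-\frac{|x-\xi|}2,\qquad x\xi-\frac{x^2}2=\frac{\xi^2}2-\frac{(x-\xi)^2}2 .\qquad∎
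$$

**Lemma 4.** *If $\xi$ is uniform on $\mathcal X$, a policy of memory $N$ chooses $x=\xi$ with probability at most $N/|\mathcal X|$.*

*Proof.* Let $\nu(\cdot|i)$ be its action distribution at $h$ with label $i$. The probability is

$$
\frac1{|\mathcal X|}\sum_i\sum_\xi\Pr[i\,|\,\xi]\,\nu(\xi|i)\le\frac1{|\mathcal X|}\sum_i\sum_\xi\nu(\xi|i)=\frac N{|\mathcal X|}.\qquad∎
$$

*Proof of Theorem 2.* The case $d=0$ is trivial. Otherwise take $e=d$ and all $m_j=m$. When all $t_x=0$, the only optimal action from $s_\xi$ is $\xi$. Lemma 4 gives the memory bound.

Now let each $t_x$ range over $[0,\eta/(4em^2)]$. Action $\xi$ remains optimal from $s_\xi$, so $V_L^*(s_\xi)=F(\xi)+t_\xi/2$. The vectors $(V_L^*(s_\xi))_\xi$ therefore fill a cube of dimension $m^d$.

In an exact decomposition, composing the maps $\Phi_v$ along the paths expresses this vector as a fixed locally Lipschitz function of $\mathbf V(h)\in\mathbb R^N$. The image of such a function has Hausdorff dimension at most $N$. Hence $N\ge m^d$. ∎

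*Proof of the lower bound in Theorem 3.* We may assume $\alpha>0$. Take a chain attaining $\alpha$, so that $\sum_j1/\beta_j=\alpha$. Set $t_x=0$ and $m_j=m^{2/\beta_j}$. Then $|\mathcal X|=m^{2\alpha}$, and every action $x\ne\xi$ loses at least $\eta/(4em^2)$.

By Lemma 4, a policy of memory at most $m^{2\alpha}/2$ loses at least $\eta/(8em^2)$ from some $s_\xi$. Choosing the largest $m$ with $\eta/(8em^2)>\varepsilon$ gives $N_L(\varepsilon)=\Omega(\varepsilon^{-\alpha})$. ∎

**State signals.** For the tasks in the table of Section 8, inserting a step with all rewards $0$ and $q=1$ does not change the score. Give these signals to every state of the construction, and subdivide each transition by a new state carrying that transition's signals. The proofs then apply unchanged.

## C Proof of the Upper Bound in Theorem 3

We use the notation of Section 7. Until the final step, all scores refer to the rounded signals.

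**Lemma 5.** *For integers $b(p)\le u<u'\le K$,*

$$
(u'-u)\,\sigma(s,p\vee u)\ \le\ W(s,p\vee u')-W(s,p\vee u)\ \le\ (u'-u)\,\sigma(s,p\vee u').
$$

*In particular, $\sigma(s,p\vee u)$ is nondecreasing in $u$.*

*Proof.* For all real $J,u,u'$,

$$
\max\{u',J\}\ge\max\{u,J\}+(u'-u)\mathbf 1[J\le u].
$$

Take $J=J_p$ and take expectations under $\pi(s,p\vee u)$. The left side has mean at most $W(s,p\vee u')$. The right side has mean $W(s,p\vee u)+(u'-u)\sigma(s,p\vee u)$. This proves the first inequality. Exchanging $u$ and $u'$ proves the second. ∎

Along a run, the *true profile* is the one obtained from $p^{\rm in}$ without rounding. Let $B$ be the level produced by the latest rounding, with $B=0$ before the first. The working profile is always the true profile $\vee\,B$. For the analysis, we keep updating both profiles after the policy commits.

### C.1 Memory

**Lemma 6.** *The policy $\hat\pi$ can be implemented with memory $O(K^\alpha)$.*

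*Proof.* Labels can be reused at different states. It therefore suffices to fix $s$ and count the undecided working profiles $p$ for which $(s,p)$ is not roundable. The committed phase adds $O(1)$ labels.

If $b(p)=0$, then $p$ is the true profile and has no entry $\top$. It changes value at most $\alpha$ times, which gives $O(K^\alpha)$ possibilities.

If $b(p)>0$, the true profile is undecided. It also has an entry $\top$, because rounding never starts from level zero. So it changes value at most $\alpha+\frac12$ times. Let $p^0$ be $p$ with its $\top$ entries replaced by its first other entry. Then $p=p^0\vee b(p)$, and $p^0$ changes value at most $\alpha-\frac12$ times. There are $O(K^{\alpha-1/2})$ choices of $p^0$. It remains to show that each contributes $O(H)$ values of $b$.

There are at most $H$ positive multiples of $H$. Every other value of $b$ being counted has a step $\delta<H$ and a band $k$, and violates (2). Fix $\delta$ and $k$, and put $f(u)=\sigma(s,p^0\vee u)$.

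The intervals $(b,b+\delta]$ are disjoint, $f$ is nonnegative and nondecreasing, and $f(b+\delta)\le2^{-k}$. So the increments $f(b+\delta)-f(b)$ sum to at most $2^{-k}$. Since (2) fails, at most $2^{-k/4}\sqrt{\delta H}$ of these values are flat, and at most $\sqrt{\delta H}$ are not flat.

The non-flat values obey a second bound. If $b$ and $b'\ge b+3\Delta_k$ both have step $\delta$ and band $k$, then

$$
f(b+\delta+3\Delta_k)\le f(b'+\delta)\le2^{-k},
$$

so $b$ is flat. The non-flat values thus lie in an interval of length less than $3\Delta_k$, and they are at least $2\delta$ apart. Since $\delta<\Delta_k$, their number is at most $3\Delta_k/\delta\le6\cdot2^{-k/2}H^2/\delta$. A weighted geometric mean of the two bounds shows that it is at most

$$
\big(6\cdot2^{-k/2}H^2/\delta\big)^{1/4}(\delta H)^{3/8}=6^{1/4}\,2^{-k/8}\,H\,(\delta/H)^{1/8}.
$$

Summing the flat and non-flat bounds over $k\ge0$ and over powers of two $\delta<H$ gives $O(H)$. ∎

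### C.2 The loss from one rounding

Let $\pi_n$ be the policy that performs only the first $n$ roundings of $\hat\pi$. Then $\pi_0$ is optimal. Each rounding raises the secured level, so $\pi_K=\hat\pi$.

We repeatedly use the following **comparison**. The runs of $\pi_{n-1}$, $\pi_n$ and $\hat\pi$ agree until the $n$-th rounding is called for, say at $(s,p)$. From then on, $\pi_{n-1}$ acts as $\pi(s,p)$ and $\pi_n$ acts as $\pi(s,p^+)$. If that moment never comes, the runs agree forever.

A subscript $n$ denotes a quantity at the $n$-th rounding, and sums over $n$ run over the roundings that occur. Let $J$ be the true scaled score of the whole trajectory. In statements about a whole run, $B$ denotes its final value, and $Z=\max\{J,B\}$.

**Lemma 7.** *From every initial state $s_0$,*

$$
W(s_0,p^{\rm in})-\mathbb E^{\hat\pi}J\ \le\ \mathbb E^{\hat\pi}\sum_n2\delta_n(\sigma_n^+-\sigma_n).
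$$

*Proof.* Let $Y$ and $b$ be the current secured levels of the true and working profiles. We claim that $0\le b-Y<\delta(b)$ whenever $b\ge1$. This is clear when $b=Y$. A transition either makes $b=Y$, or leaves $b$ unchanged without decreasing $Y$. A rounding gives

$$
b^+-Y<2\delta(b)\le\delta(b^+).\tag{4}
$$

The claim follows by induction.

On a run of any $\pi_n$, define $X=J$ if $J>B$. Otherwise let $X$ be the value of $Y$ at the last rounding, or $0$ if there was none. Then $X\le J$, with equality under $\pi_0$.

Condition on the history up to the moment at which the $n$-th rounding is called for, at $(s,p)$. Under $\pi_n$,

$$
X=J_{p^+}-(b^+-Y)\,\mathbf 1[J_{p^+}=b^+].
$$

Under $\pi_{n-1}$,

$$
X\le J_p-(b-Y)\,\mathbf 1[J_p=b].
$$

Indeed, if $b=Y$, the right side is $J$. If $b>Y$, then $b=B$. In that case both sides equal $J$ when $J>B$, and otherwise $X$ is an earlier value of $Y$ while the right side is its current value.

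So the conditional mean of $X$ decreases from $\pi_{n-1}$ to $\pi_n$ by at most

$$
W(s,p)-W(s,p^+)+\sigma^+(b^+-Y)-\sigma(b-Y).
$$

Lemma 5 gives $W(s,p^+)-W(s,p)\ge\sigma\delta$. The expression is therefore at most $(\sigma^+-\sigma)(b^+-Y)$, which is at most $2\delta(\sigma^+-\sigma)$ by (4). Take expectations and sum over $n$. ∎

### C.3 Summing the losses

**Lemma 8.** *There are events $E_n$, contained in the event that the $n$-th rounding occurs, with the following properties under $\hat\pi$.*

1. *Given the history up to the $n$-th rounding, $E_n$ has probability at least $\sigma_n^+$.*
2. *For fixed $\delta$, the events $E_n\cap\{\delta_n=\delta\}$ are pairwise disjoint.*
3. *On $E_n$, we have $Z<b_n^++H$.*

*Proof.* Let $E_n$ be the event that the $n$-th rounding occurs, that no later transition raises the working secured level, and that $J\le B$.

Under $\pi_n$, this is the event $J\le b_n^+$, whose conditional probability is $\sigma_n^+$. For $m>n$, compare $\pi_{m-1}$ with $\pi_m$ at the $m$-th rounding. If a transition has raised the level since the $n$-th rounding, then $E_n$ fails under both. Otherwise its conditional probability changes from $\sigma_m$ to $\sigma_m^+\ge\sigma_m$. This proves part 1.

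On $E_n$, each later rounding starts from the level produced by the previous one. The steps therefore strictly increase, which proves part 2. These roundings never pass a multiple of $H$, and $Z=B$, which proves part 3. ∎

**Lemma 9.** *Condition on a history of $\hat\pi$ ending just after a rounding, at $(s,p)$. For every integer $u$ with $b(p)<u\le K$,*

$$
\mathbb E\max\{u-Z,0\}\le(u-b(p))\,\sigma(s,p\vee u).
$$

*Proof.* Modify the policy as follows. At the first later rounding that would produce a level of at least $u$, apply $\vee\,u$ to the working profile instead, set $B=u$, and never round again. Let $Z'$ be the resulting value of $\max\{J,B\}$.

If the modification takes effect, both $Z$ and $Z'$ are at least $u$. Otherwise the runs agree. Hence $\max\{u-Z,0\}$ and $\max\{u-Z',0\}$ have the same mean.

With no further rounding, $\max\{J,B\}$ has mean $W(s,p)$. Each further rounding replaces a profile by one of at least the same value. Applying the comparison to these roundings one at a time gives $\mathbb EZ'\ge W(s,p)$.

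The modified policy never rounds above $u$, so $\max\{u,Z'\}=J_{p\vee u}$. This has mean at most $W(s,p\vee u)$. Therefore

$$
\mathbb E\max\{u-Z',0\}=\mathbb E\max\{u,Z'\}-\mathbb EZ'\le W(s,p\vee u)-W(s,p).
$$

Lemma 5 completes the proof. ∎

**Lemma 10.** *For each fixed $\delta$,*

$$
\mathbb E^{\hat\pi}\sum_{n:\ \delta_n=\delta,\ \sigma_n^+>1/K}\kappa_n\sigma_n^+\ \le\ 39 .
$$

*Proof.* By parts 1 and 2 of Lemma 8, the roundings with step $\delta$ satisfy $\mathbb E\sum_n\sigma_n^+\le1$. This bounds the contribution of the non-flat ones.

Fix a band $k$. By the same two parts, the expected sum of $\sigma_n^+$ over flat roundings with step $\delta$ and band $k$ is at most the probability that $E_n$ holds for one of them.

Partition $\{1,\dots,K\}$ into at most $2\cdot2^{k/2}$ intervals, each containing at most $\Delta_k$ integers. For one interval, consider the first such rounding whose output level lies in it. Let $(s,p^+)$ be its result, with level $b^+$, and put $u=b^++3\Delta_k$.

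If $E_n$ holds for any such rounding with output in this interval, then part 3 of Lemma 8 gives

$$
Z<b^++\Delta_k+H\le u-\Delta_k .
$$

By flatness and Lemma 9, the conditional mean of $\max\{u-Z,0\}$ is at most $3\Delta_k2^{-k}$. By Markov's inequality, the displayed event has conditional probability at most $3\cdot2^{-k}$.

Summing over the intervals gives $6\cdot2^{-k/2}$. Including the weights, the total is at most

$$
1+\sum_{k\ge0}2^{k/4}\cdot6\cdot2^{-k/2}<39 .\qquad∎
$$

*Proof of the upper bound in Theorem 3.* We bound the sum in Lemma 7. Each rounding raises the secured level by $\delta_n$, so $\sum_n\delta_n\le K$. The roundings with $\sigma_n^+\le1/K$ therefore contribute at most $2$.

For every other rounding, (2) and $2^{-k}<2\sigma_n^+$ give

$$
2\delta_n(\sigma_n^+-\sigma_n)\le4\sqrt{\delta_n/H}\;\kappa_n\sigma_n^+ .
$$

The possible steps are $\delta=H2^{-i}$ with $i\ge1$. By Lemma 10, these roundings contribute at most $4\cdot39\sum_{i\ge1}2^{-i/2}<377$ in expectation.

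Thus $\hat\pi$ loses less than $379/K$ for the rounded signals. Rounding the signals replaces each score $\rho_L$ by $\lfloor K\rho_L\rfloor/K$. Hence $\hat\pi$ loses at most $400/K$ for the original signals, from every initial state.

Take the smallest power of two $H\ge2$ with $H^2\ge400/\varepsilon$. Then $\hat\pi$ is $\varepsilon$-optimal, and by Lemma 6 its memory is $O(K^\alpha)=O(\varepsilon^{-\alpha})$. ∎
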